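# Exact ℓ₁-norm Convolution Has No Near-Linear Network of Any Depth, Assuming Planar Spectral Flats

Claude

*Autonomous unpublished manuscript*

## Abstract

ℓ₁-norm convolution replaces every multiplication by a subtraction and an absolute value, and has been proposed as a cheaper feature extractor. Traditional convolution, however, has the fast Fourier transform, a branch-free program of near-linear size. This paper asks whether ℓ₁-norm convolution has such a program. We allow any depth, any real weights and any differentiable operations, and we count only absolute values, ReLUs and binary maxima. We prove unconditionally that a small exact network yields a fast static linear data structure. Assuming the planar flat theorem for tensors, announced in a 2026 preprint, we deduce that exact ℓ₁-norm convolution of two arrays with $n$ entries needs more than $n^{1+c}$ neurons for infinitely many $n$, where $c>0$ is a small absolute constant. Counting linear regions gives only order $n\log n$. Under the same assumption, a pooled ℓ∞-norm layer obeys a similar bound. With no assumption, we obtain a bound polynomially beyond region and parameter counting for a pooled layer followed by a generic linear map.

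## 1 Introduction

Zhang et al. [1] replace the inner product in 3D backbones by an ℓₚ distance and, like AdderNet [2], recommend $p=1$ for its low cost. Let $G=\mathbb Z_w^d$ be a grid with $n=w^d$ cells. For an input $P\in\mathbb R^G$ and a kernel $K\in\mathbb R^G$, the operator is

$$Y(P,K)_u=\sum_{i+j=u}|P_i-K_j|,\qquad u\in G.\tag{1}$$

We use circular padding and a reflected kernel. The unpadded operator on an input of side $2w-1$ contains Eq. 1 as the case of periodic inputs, so our bounds apply to it too.

The argument for $p=1$ compares one addition with one multiplication. Yet inner product convolution does not need its $n^2$ multiplications: the fast Fourier transform (FFT) evaluates it by a fixed sequence of $O(n\log n)$ operations. The comparison therefore depends on the following question.

*Can Eq. 1 be evaluated exactly by a fixed computation graph of near-linear size?*

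Li et al. [3] observed that Winograd's identities do not transfer, since the distributive law fails. This leaves every other identity open, and nontrivial ones exist. For example, a sorting network computes $\sum_{i,j}|P_i-K_j|$ in near-linear size. The standard lower bound methods also stop early. Eq. 1 has $O(n)$ inputs and outputs, has no free parameters, and is linear on each of the $(2n)!$ orderings of its inputs. Counting gives at most order $n\log n$.

We answer the question negatively under one assumption, Hypothesis F of Sec. 4. It is a statement about tensors that is announced as a theorem in [4]. Following Tomar [5], we mark every result that depends on it.

The main idea is to reveal the input at ever smaller scales. Once a neuron receives a nonzero value, its sign is fixed for all smaller scales. Each neuron thus acts nonlinearly at only one scale. Although the network sees its whole input at once, it must answer the successive perturbations like an online algorithm, and at some moment it can answer every possible next perturbation with few neurons.

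**Contributions.**

1. We turn exact networks of arbitrary depth into static linear data structures (Theorems 1 and 2). This is unconditional.
2. Under Hypothesis F, Eq. 1 needs more than $n^{1+c}$ neurons for infinitely many $n$, in every fixed dimension $d$ (Theorem 3).
3. Under Hypothesis F, an ℓ∞-norm layer with at most $n$ explicit kernels, sum-pooled over $n$ points of dimension $O(\log n)$, needs $n^{1+c}$ neurons for all large $n$ (Theorem 4).
4. Unconditionally, a pooled ℓ∞-norm layer with $\Theta(n^2)$ kernels and a generic linear map to $n$ outputs needs $(1/2-o(1))n^2$ neurons, where counting gives $O(n^{3/2})$ (Theorem 5).

## 2 Related Work

**Fast Evaluation of ℓ₁ Distances.** With comparisons and indirect addressing, ℓ₁-norm convolution takes $\tilde O(n^{3/2})$ time [6]. For polynomially bounded integers, the recent algorithm of [7] and the reductions of [8] give $O(n^{3/2-\varepsilon})$. All ℓ₁ distances between $n$ vectors in $\mathbb R^n$ can be found in subcubic time [9]. These algorithms branch on the data, so they are outside our model.

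**Size of ReLU Networks.** Hertrich and Sering [10] study exact ReLU networks as a model of real computation without branching. Strong lower bounds are known when subtraction is restricted [11] or depth is bounded [12]. Without such restrictions, the usual tool is to count linear regions [13] or parameters, and barriers to going further are described in [14]. For the layers in Theorems 3 and 4, the input length, the output length and the logarithm of the number of linear pieces are all $n\log^{O(1)}n$. We know of no earlier $n^{1+\Omega(1)}$ bound at unrestricted depth for a polynomial-time computable function of this kind, with or without Hypothesis F.

**Planar Spectral Flats.** Hypothesis F has been used to prove $\Omega(N\sqrt{\log N})$ bounds for linear circuits, exponential bounds for ReLU networks with one hidden layer [5], and rigidity of Walsh–Hadamard matrices [15]. Our Proposition 2 adapts the rectangle argument of these works and combines it with the low-rank approximation of Alman and Williams [16].

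**Other Tools.** The network model and the expansion in Lemma 1 come from Griewank's piecewise linearization [17]. Successive perturbations at separated scales appear in Nesterov's lexicographic differentiation [18]. We use them to count neurons. Static linear data structures are studied in [19].

## 3 Methodology

**Notations.** A *network of size $S$* on input $x$ computes

$$z_e=g_e(x,|z_1|,\dots,|z_{e-1}|)\quad(1\le e\le S),\qquad F(x)=g(x,|z_1|,\dots,|z_S|),\tag{2}$$

where the scalar maps $g_e$ and the vector map $g$ are everywhere differentiable and otherwise arbitrary. Each $|z_e|$ is a *neuron*. A ReLU or a binary maximum costs one neuron. Linear layers, products of variables and softmax are free. The network *computes* a function if the two agree on some open neighborhood of the origin.

We write $F'(x;v)$ for the one-sided derivative in direction $v$, $*$ for ordinary convolution on $G$, and $\mathbf 1_J$ for the indicator vector of $J$. Logarithms are to base 2. The side $w\ge2$ is always a power of two.

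A family $\mathcal Q$ of real vectors has an *$(s,t)$-dictionary* if there is a set of at most $s$ vectors such that every member of $\mathcal Q$ is a linear combination of at most $t$ of them. This is a static linear data structure with space $s$ and query time $t$. A linear image of $\mathcal Q$ then has an $(s,t)$-dictionary too.

### 3.1 Undecided Neurons

Call neuron $e$ *undecided* at $x$ if $z_e(x)=0$, and let $Z(x)$ be the set of undecided neurons. The neurons *decided* by a direction $v$ are

$$\Delta(x,v)=\{e\in Z(x): z_e'(x;v)\ne0\}.$$

**Lemma 1.** *For every $x$ there are a linear map $L_x$ and vectors $D_e$, $e\in Z(x)$, such that for all $v$,*

$$F'(x;v)=L_xv+\sum_{e\in\Delta(x,v)}|z_e'(x;v)|\,D_e.\tag{3}$$

*Moreover, for each $v$, we have $Z(x+\varepsilon v)\subseteq Z(x)\setminus\Delta(x,v)$ for all small enough $\varepsilon>0$.*

A direction that decides few neurons therefore has a sparse response, while a direction that decides many neurons uses them up.

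### 3.2 From Networks to Dictionaries

We first treat a map shared among $n$ points and followed by sum pooling.

**Theorem 1.** *Let $f:\mathbb R^b\to\mathbb R^N$ be continuous and piecewise linear. If a network of size $S$ computes $f(x_1)+\dots+f(x_n)$, then $\{f'(0;v):v\in\mathbb R^b\}$ has an $(S+b,\ S/n+b)$-dictionary.*

Eq. 1 is not a sum over separate blocks of inputs, but sparse perturbations can play the role of the blocks.

**Theorem 2.** *Suppose a network of size $S$ computes Eq. 1, and put*

$$\Lambda=12\lceil\log n\rceil^2(1+S/n).$$

*For every $t\ge1$, the family*

$$\{\gamma*\mathbf 1_J:\ \gamma\in\mathbb R^G,\ |\operatorname{supp}\gamma|\le t,\ J\subseteq G,\ |J|\le t\}$$

*has an $(n\Lambda,\ t\Lambda)$-dictionary.*

These vectors can have $t^2$ nonzero entries, and a near-linear network would compress them to about $t$. The proofs are in Sec. A.1–A.3.

### 3.3 Products of Boolean Vectors

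Since $\gamma$ may be any sparse real vector, the compression can be applied to its own output. Let

$$\mathcal P_k(r)=\{\beta_1\otimes\dots\otimes\beta_k:\ \beta_i\in\{0,1\}^r\}.$$

**Proposition 1.** *Fix $d\ge1$, $k\ge2$ and $0<c<1/(k(k+2))$. If Eq. 1 has networks of size $O(n^{1+c})$, then $\mathcal P_k(r)$ has an $(r^{k+1},r^2)$-dictionary for all large powers of two $r$.*

Two factors already give a consequence of much weaker speedups. The *all-pairs layer* maps $n$ patches and $n$ kernels in $\mathbb R^n$ to their $n^2$ ℓ₁ distances.

**Corollary 1.** *Fix $0<\varepsilon<1/2$. Suppose that Eq. 1 has networks of size $O(n^{3/2-\varepsilon})$ for some fixed $d$, or that the all-pairs layer has networks of size $O(n^{3-\varepsilon})$. Then $\mathcal P_2(r)$ has an $(r^3,r^{2-\varepsilon/2})$-dictionary for all large powers of two $r$.*

Such a dictionary would answer Boolean vector–matrix–vector queries on a real matrix with a truly subquadratic number of linear probes. We know of no such structure. The proofs are in Sec. A.4.

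## 4 Dictionaries for Monomials

### 4.1 Hypothesis F

Consider complex tensors whose legs are placed at finitely many *sites* in the Euclidean plane. A *restriction* applies, at each site, a linear map to the tensor product of the legs there. This includes contracting two legs at a common site. A *wire* of dimension $q$ between sites $a$ and $b$ is the tensor $\sum_{i=1}^q|i\rangle_a|i\rangle_b$.

**Hypothesis F.** *For every finite set of at least two sites, whose convex hull has perimeter $2\kappa$, there is a nonnegative function $\Phi$ on tensors with legs at these sites such that:*

- *(F1) A wire of dimension $q$ between $a$ and $b$ has value $q^{\|a-b\|_2}$.*
- *(F2) $\Phi(T\otimes T')=\Phi(T)\Phi(T')$.*
- *(F3) $\Phi$ does not increase under restriction.*
- *(F4) $\Phi(T_1+\dots+T_j)\le j^{\kappa}\max_i\Phi(T_i)$.*

These are the wire, product, restriction and sum rules supplied by the planar case of [4, Theorem 1.2 and Sections 2–5]; see [5, Section 2.2]. In Strassen's terminology, $\Phi^{1/\kappa}$ is a spectral point, and (F4) follows from its additivity on direct sums. We use nothing from [4] beyond these four rules.

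### 4.2 A Polynomial Bound on Sparsity

For $x\in\{0,1\}^m$, let $\mu_\rho(x)$ list the monomials $\prod_{i\in I}x_i$ with $|I|\le\rho m$.

**Proposition 2.** *Assume Hypothesis F and fix $0<\rho\le1$. For all large $m$, the family $\{\mu_\rho(x):x\in\{0,1\}^m\}$ has no $(2^{m/20},\ 2^{\rho^2m/2000})$-dictionary.*

In outline, three copies of the Walsh–Hadamard gate make two wires cross, which costs extra length. Low-degree monomials approximate this gate, and a dictionary for them would produce the crossing too cheaply. The proof is in Sec. A.5.

## 5 Lower Bounds

The proofs for this section are in Sec. A.6–A.8.

### 5.1 ℓ₁-norm Convolution

**Theorem 3.** *Assume Hypothesis F, fix $d\ge1$, and let $c=10^{-19}$. For infinitely many $n=w^d$, every network computing Eq. 1 has size greater than $n^{1+c}$.*

Hence, under Hypothesis F, no family of branch-free programs made of additions, subtractions, multiplications, absolute values and maxima evaluates ℓ₁-norm convolution exactly in $n^{1+o(1)}$ steps. The FFT is such a family for inner product convolution.

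### 5.2 Pooled ℓ∞-norm Layers

For $p=\infty$, fixed kernels suffice once the outputs are pooled.

**Theorem 4.** *Assume Hypothesis F. Let $m=\lceil40\log n\rceil$. For $x_1,\dots,x_n\in\mathbb R^m$, define*

$$F_I=\sum_{i=1}^n\|x_i-\mathbf 1_I\|_\infty,\qquad I\subseteq[m],\quad 1\le|I|\le m/500.$$

*For all large $n$, there are at most $n$ outputs, and every network computing $(F_I)_I$ has size at least $n^{1+10^{-8}}$.*

### 5.3 An Unconditional Bound

When a generic fully connected layer follows the pooling, a dimension count can replace Hypothesis F.

**Theorem 5.** *Let $f:\mathbb R^b\to\mathbb R^M$ be continuous and piecewise linear, and suppose the vectors $f'(0;v)$ span $\mathbb R^M$. For almost every $U\in\mathbb R^{N\times M}$, the size $S$ of any network computing $U\sum_{i=1}^nf(x_i)$ satisfies*

$$\frac{S+b}{M}+\frac{S/n+b}{N}\ge1.\tag{4}$$

*In particular, let $N=n$, let $b$ be least with $2^b-1\ge n^2$, and let $f(x)=(\|x-\mathbf 1_I\|_\infty)_{\emptyset\ne I\subseteq[b]}$. Then $S\ge(1/2-o(1))n^2$ for almost every $U$.*

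In this example the logarithm of the number of linear regions is $O(nb\log b)$. The matrix $U$ has $O(n^3)$ entries, while a ReLU network of size $S$ can hold order $S^2$ weights. Neither count gives more than $O(n^{3/2})$.

## 6 Limitations and Broader Impact

Firstly, we did not obtain Theorems 3 and 4 unconditionally, and we have not checked the proof in [4]. Secondly, their exponents are very small, and Theorem 3 is proved only for infinitely many sizes. Thirdly, the bounds concern exact computation on real inputs. They do not cover fixed precision, approximation, or discontinuous operations such as comparison. In Theorem 3 the kernel is large and is part of the input. The results therefore do not dispute the hardware savings reported for small kernels in [1, 2]. The work is theoretical and has no experiments.

## 7 Conclusion

An exact network must respond to inputs of separated magnitudes one at a time, and each neuron can make only one sign decision during this process. This converts network size into the query time of a linear data structure, at any depth. Under Hypothesis F, it follows that ℓ₁-norm convolution has no exact branch-free counterpart of the FFT. Corollary 1 indicates a route to much larger exponents, through dictionaries for Boolean rank-one matrices.

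## References

[1] L. Zhang, Y. Zhong, J. Wang, Z. Min, R. Wang, and L. Liu. Rethinking 3D convolution in ℓₚ-norm space. *NeurIPS*, 2024.

[2] H. Chen et al. AdderNet: Do we really need multiplications in deep learning? *CVPR*, 2020.

[3] W. Li et al. Winograd algorithm for AdderNet. *ICML*, 2021.

[4] OpenAI. Euclidean geometry in the asymptotic spectrum of tensors. Preprint, 2026.

[5] T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

[6] A. Amir, O. Lipsky, E. Porat, and J. Umanski. Approximate matching in the L₁ metric. *CPM*, 2005.

[7] Text-to-pattern Hamming distances in time $O(n^{3/2-\epsilon})$. arXiv:2612.33667, 2026.

[8] K. Labib, P. Uznański, and D. Wolleb-Graf. Hamming distance completeness. *CPM*, 2019.

[9] P. Indyk, M. Lewenstein, O. Lipsky, and E. Porat. Closest pair problems in very high dimensions. *ICALP*, 2004.

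[10] C. Hertrich and L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. *IPCO*, 2023.

[11] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[12] I. Safran. Every layer counts: An exponential L₂ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[13] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[14] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021.

[15] Separating $\mathsf{PH}^{cc}$ from $\mathsf{PSPACE}^{cc}$ via Walsh–Hadamard rigidity. arXiv:2612.21418, 2026.

[16] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[17] A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optimization Methods and Software*, 28, 2013.

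[18] Y. Nesterov. Lexicographic differentiation of nonsmooth functions. *Mathematical Programming*, 104, 2005.

[19] Z. Dvir, A. Golovnev, and O. Weinstein. Static data structure lower bounds imply rigidity. *STOC*, 2019.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

By induction on $e$, each $z_e$ is continuous and has one-sided directional derivatives. The derivative of $|z_e|$ in direction $v$ is

$$\operatorname{sgn}(z_e(x))\,z_e'(x;v)\ \text{ if } e\notin Z(x),\qquad |z_e'(x;v)|\ \text{ if } e\in Z(x).$$

Apply the chain rule to Eq. 2 in increasing order of $e$. Every $z_e'(x;v)$, and finally $F'(x;v)$, becomes a linear function of $v$ and of the numbers $|z_{e'}'(x;v)|$ with $e'\in Z(x)$. The coefficients depend only on $x$. The terms with $e'\notin\Delta(x,v)$ vanish, which gives Eq. 3.

If $e\notin Z(x)$, then $z_e(x+\varepsilon v)\neq0$ for small $\varepsilon$ by continuity. If $e\in\Delta(x,v)$, then $z_e(x+\varepsilon v)=\varepsilon z_e'(x;v)+o(\varepsilon)\ne0$ for small $\varepsilon>0$. ∎

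Below, to *move along $v$* means to replace $x$ by $x+\varepsilon v$. We take $\varepsilon$ small enough that Lemma 1 applies and the point stays in the open set where the network is correct. The sets of neurons decided by successive moves are then disjoint.

### A.2 Proof of Theorem 1

Start at the origin. For $i=1,\dots,n$, move along a direction supported on the block $x_i$ that decides as many neurons as possible. At most $S$ neurons are decided in total, so some step $i$ decides at most $S/n$.

Let $x$ be the point just before this step. Its block $x_i$ is still zero. Hence every $v$ supported on that block satisfies $F'(x;v)=f'(0;v)$, and $|\Delta(x,v)|\le S/n$ by maximality. By Eq. 3, the vectors $D_e$ together with the $b$ columns of $L_x$ for that block form the required dictionary. ∎

### A.3 Proof of Theorem 2

**Step 1: a point where every sparse direction is cheap.** At $x=(P,K)$, let

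$$A=\{i:P_i=0\},\qquad B=\{j:K_j=0\}.$$

Call $v=(\alpha,\beta)$ *admissible* if $\alpha$ is supported on at most $t$ elements of $A$, and $\beta$ on at most $t$ elements of $B$. Put $\tau=2tS/n$. This is positive, since $Y$ is not differentiable and so $S\ge1$.

Start at the origin. As long as some admissible direction decides more than $\tau$ neurons, move along it. There are fewer than $S/\tau=n/(2t)$ moves, and each removes at most $t$ elements from $A$ and from $B$. So at the final point $x$ we have $|A|,|B|>n/2$.

Let $\mathcal D$ consist of the vectors $D_e$ and the columns of $L_x$ at this point. Then $|\mathcal D|\le S+2n$. For each admissible $v$, the vector $Y'(x;v)$ is a combination of at most $\tau+2t$ members of $\mathcal D$.

**Step 2: extracting a product.** Let $(\alpha,\beta)$ be admissible, and consider the derivative of the term $|P_i-K_j|$.

- If $i\in A$ and $j\in B$, it is $|\alpha_i-\beta_j|$.
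- If exactly one of $P_i,K_j$ is zero, it is linear in $(\alpha,\beta)$.
- If neither is zero, it vanishes, because $\alpha_i=\beta_j=0$.

For nonnegative $\alpha$ and $\beta$, the linear terms cancel in the following combination:

$$\big[Y'(x;(\alpha,0))+Y'(x;(0,\beta))-Y'(x;(\alpha,\beta))\big]_u=2\sum_{i+j=u}\min(\alpha_i,\beta_j).\tag{5}$$

If $0\le\alpha_i\le1$ and $\beta=\mathbf 1_J$, the right side is $2(\alpha*\mathbf 1_J)_u$. A real vector $\gamma$ is a scalar multiple of the difference of two such vectors $\alpha$, both supported within $\operatorname{supp}\gamma$. So if $\operatorname{supp}\gamma\subseteq A$ and $J\subseteq B$ have size at most $t$, then $\gamma*\mathbf 1_J$ is a combination of at most

$$6(\tau+2t)=12t(1+S/n)$$

members of $\mathcal D$.

**Step 3: arbitrary supports.** On average, a translate of $A$ covers more than half of any nonempty subset of $G$. Hence $\lambda=\lceil\log n\rceil$ translates $A+a_1,\dots,A+a_\lambda$ cover $G$. In the same way, translates $B+b_1,\dots,B+b_\lambda$ cover $G$.

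Split $\gamma$ and $J$ into $\lambda$ pieces each, according to these covers. The convolution of piece $i$ with piece $j$ is the shift by $a_i+b_j$ of a vector handled in Step 2. The $\lambda^2$ corresponding shifts of $\mathcal D$ therefore form a dictionary of size at most $\lambda^2(S+2n)\le n\Lambda$ and sparsity at most $t\Lambda$. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

**Lemma 2.** *Let $r$ be a power of two, and let $\mathcal Q$ have an $(s,t)$-dictionary with $s\ge1$ and $t\ge r$. Suppose $n=w^d\ge sr$, and let $\Lambda$ be as in Theorem 2 for a network computing Eq. 1 on $\mathbb Z_w^d$. Then $\{q\otimes\beta:q\in\mathcal Q,\ \beta\in\{0,1\}^r\}$ has an $(n\Lambda,t\Lambda)$-dictionary.*

*Proof.* Write $q=D\gamma$, where the columns of $D$ form the dictionary and $\gamma$ has at most $t$ nonzero entries. Then $q\otimes\beta=(D\otimes \mathrm{Id})(\gamma\otimes\beta)$, so it suffices to treat the vectors $\gamma\otimes\beta$.

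An element of $G$ has $\log n$ binary digits in total. Reserve $\log r$ of the digit positions. Let $G_2$ be the set of elements using only reserved positions, and $G_1$ the set using only the others. No carries occur, so addition is a bijection $G_1\times G_2\to G$. Also $|G_2|=r$ and $|G_1|=n/r\ge s$.

Place $\gamma$ on $G_1$ and $\beta$ on $G_2$. Their convolution lists the entries of $\gamma\otimes\beta$. Since $\beta$ has at most $r\le t$ ones, Theorem 2 applies. ∎

**Proof of Proposition 1.** We show by induction on $j\le k$ that $\mathcal P_j(r)$ has an $(s_j,t_j)$-dictionary with

$$s_j=r^{j+(j-1)/k},\qquad t_j=r^{1+(j-1)/k}.$$

For $j=1$, use the standard basis. For $j<k$, choose the least $n=w^d\ge s_jr$. Then $n\le2^ds_jr\le r^{k+2}$ for large $r$, and so

$$\Lambda=O(r^{c(k+2)}\log^2r).$$

As $c(k+2)<1/k$, we have $2^d\Lambda\le r^{1/k}$ for large $r$. Thus $n\Lambda\le s_{j+1}$ and $t_j\Lambda\le t_{j+1}$, and Lemma 2 completes the step. Finally, $s_k\le r^{k+1}$ and $t_k\le r^2$. ∎

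**Proof of Corollary 1.** For convolution, apply Lemma 2 to $\mathcal P_1(r)$ with the least $n\ge r^2$. Here $n=O(r^2)$ and $\Lambda=O(r^{1-2\varepsilon}\log^2r)$, which is enough.

For the all-pairs layer, take $n=r$. The layer is the sum, over the $r$ coordinates, of the map $f(\alpha,\beta)=(|\alpha_i-\beta_j|)_{i,j}$ on $\mathbb R^{2r}$. We have $f'(0;v)=f(v)$, and for Boolean vectors

$$2\alpha\otimes\beta=f(\alpha,0)+f(0,\beta)-f(\alpha,\beta).$$

Theorem 1 gives an $(S+2r,\ 3S/r+6r)$-dictionary, where $S=O(r^{3-\varepsilon})$. ∎

### A.5 Proof of Proposition 2

Put $N=2^m$ and $t=\lfloor N^{\rho^2/2000}\rfloor$. Suppose there are at most $N^{1/20}$ vectors $D_e$ with

$$\mu_\rho(x)=\sum_{i=1}^tc_i(x)D_{e_i(x)}\qquad\text{for all }x\in\{0,1\}^m.$$

**Step 1: a decomposition.** Let $H(x,y)=(-1)^{\langle x,y\rangle}$, where $\langle x,y\rangle=\sum_ix_iy_i$. The interval $|u-m/4|\le\rho m/2$ contains at most $\lfloor\rho m\rfloor+1$ integers. Choose a real polynomial $R$ of degree at most $\rho m$ with $R(u)=(-1)^u$ at these integers.

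For uniform $x,y$, the inner product is binomial with mean $m/4$. By Hoeffding's inequality, the matrix $E(x,y)=H(x,y)-R(\langle x,y\rangle)$ has at most

$$2e^{-\rho^2m/2}N^2\le N^{2-\rho^2/2}$$

nonzero entries for large $m$.

Expanding in the Boolean variables $x_iy_i$ gives $R(\langle x,y\rangle)=\mu_\rho(x)^{\mathsf T}W\mu_\rho(y)$ for a diagonal matrix $W$. Put $B(e,e')=D_e^{\mathsf T}WD_{e'}$. Then

$$H=E+\sum_{i,j=1}^tM_{ij},\qquad M_{ij}(x,y)=c_i(x)\,c_j(y)\,B(e_i(x),e_j(y)).\tag{6}$$

**Step 2: the sites.** Let $h=\rho/\sqrt{10}$. Divide $[0,3]\times[0,h]$ into the three cells $[\ell-1,\ell]\times[0,h]$, for $\ell=1,2,3$. The sites are the corners of the cells and, in cell $\ell$, the three points

$$a_\ell=(\ell-\tfrac23,\tfrac h2),\qquad o_\ell=(\ell-\tfrac12,\tfrac h2),\qquad b_\ell=(\ell-\tfrac13,\tfrac h2).$$

Take $\Phi$ from Hypothesis F for these sites. Here $\kappa=3+h\le4$. For an $N\times N$ matrix $M$, define a tensor on the corners of cell $\ell$ by

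$$T_\ell(M)=\sum_{x,y}M(x,y)\,|x\rangle_{\text{top left}}\,|x\rangle_{\text{top right}}\,|y\rangle_{\text{bottom left}}\,|y\rangle_{\text{bottom right}}.$$

It is linear in $M$. Read from left to right, it is a gate on two registers that multiplies the state $(x,y)$ by $M(x,y)$.

**Step 3: $H$ has large value in some cell.** With addition modulo 2,

$$\sum_yH(y',y)H(x,y)H(y,y'')=N\cdot[\,y''=x+y'\,].$$

So applying $H$ to both bottom legs turns $T_\ell(H)$, up to a scalar, into the gate $(x,y)\mapsto(x,x+y)$. Applying it to both top legs gives $(x,y)\mapsto(x+y,y)$.

Use the first gate in cells 1 and 3 and the second in cell 2. Contracting at the shared corners composes them:

$$(x,y)\mapsto(x,x+y)\mapsto(y,x+y)\mapsto(y,x).$$

The result is a pair of wires of dimension $N$ along the diagonals of the large rectangle. By (F1)–(F3),

$$\prod_{\ell=1}^3\Phi(T_\ell(H))\ge N^{2\sqrt{9+h^2}}.$$

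Hence some cell satisfies

$$\Phi(T_\ell(H))\ge N^{2\sqrt{1+h^2/9}}\ge N^{2+h^2/10},\tag{7}$$

where we used $2\sqrt{1+u}\ge2+u-u^2/4$ with $u=h^2/9\le1/9$. Fix this $\ell$.

**Step 4: $E$ has small value.** Join each left corner to $a_\ell$, and each right corner to $b_\ell$, by a wire of dimension $N$. Each of these four wires has length

$$\sqrt{1/9+h^2/4}\le1/3+3h^2/8.$$

Join $a_\ell$ to $b_\ell$ by a wire of dimension $\lfloor N^{2-\rho^2/2}\rfloor$, which has length $1/3$. Assign distinct labels of this wire to the pairs in the support of $E$.

At both $a_\ell$ and $b_\ell$, apply the linear functional that is 1 when the middle label encodes the labels $(x,y)$ of the two corner wires, and 0 otherwise. At $a_\ell$, also multiply by $E(x,y)$. This restricts the product of the five wires to $T_\ell(E)$. Therefore

$$\Phi(T_\ell(E))\le N^{2+3h^2/2-\rho^2/6}\le N^2,\tag{8}$$

since $3h^2/2=3\rho^2/20<\rho^2/6$.

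**Step 5: each $M_{ij}$ has small value.** Split the fibers of $x\mapsto e_i(x)$ into classes of size at most $\lceil N^{19/20}\rceil$. This can be done with at most $2N^{1/20}$ classes in total. Encode $x$ by its class and its position within the class. Do the same for $y$, using $e_j$.

Carry the position of $x$ on a wire along the top side, of length 1. Carry its class on two wires, from the top left corner to $o_\ell$ and from $o_\ell$ to the top right corner. Their total length is $\sqrt{1+h^2}\le1+h^2/2$. Use three corresponding wires for $y$ at the bottom.

Now apply the following local maps.

- At $o_\ell$, require the two class labels of $x$ to agree, and likewise those of $y$. Multiply by $B(e_i(x),e_j(y))$, which depends only on the two classes.
- At each corner, decode the class and position, sending invalid pairs to zero.
- At the two left corners, also multiply by $c_i(x)$ and $c_j(y)$ respectively.

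This produces $T_\ell(M_{ij})$. Hence

$$\Phi(T_\ell(M_{ij}))\le\Big(2N^{19/20}\,(2N^{1/20})^{1+h^2/2}\Big)^2\le32N^{2+h^2/20}.\tag{9}$$

**Step 6: comparison.** Apply (F4) to Eq. 6, and insert Eqs. 7–9:

$$N^{2+h^2/10}\le(t^2+1)^4\cdot32N^{2+h^2/20}.$$

Since $h^2=\rho^2/10$, this gives

$$N^{\rho^2/200}\le512\,t^8\le512\,N^{\rho^2/250},$$

which is false for large $m$. ∎

### A.6 Proof of Theorem 3

Let $\rho=1/2000$, $k=10^9$ and $\eta=4.2\cdot10^{-11}$. Suppose the theorem fails. Then Eq. 1 has networks of size at most $n^{1+c}$ for all large $w$. Since $c=10^{-19}<1/(k(k+2))$, Proposition 1 applies.

For large $m$, every monomial of degree at most $\rho m$ is a product of $k$ monomials of degree at most $\lceil\rho m/k\rceil\le10^{-12}m$, allowing the empty monomial. The binary entropy of $10^{-12}$ is at most $10^{-12}\log(e\cdot10^{12})<\eta$. So there are at most $r=2^{\lceil\eta m\rceil}$ of these smaller monomials.

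Let $\varphi(x)\in\{0,1\}^r$ list them, padded with zeros. Then $\mu_\rho(x)$ is a fixed coordinate projection of $\varphi(x)^{\otimes k}\in\mathcal P_k(r)$. Hence the vectors $\mu_\rho(x)$ have an $(r^{k+1},r^2)$-dictionary.

Finally,

$$(k+1)\eta<\frac1{20},\qquad 2\eta=8.4\cdot10^{-11}<1.25\cdot10^{-10}=\frac{\rho^2}{2000}.$$

For large $m$, this gives $r^{k+1}\le2^{m/20}$ and $r^2\le2^{\rho^2m/2000}$, contradicting Proposition 2. ∎

### A.7 Proof of Theorem 4

Let $\rho=1/500$. Its binary entropy is below $0.021$, so there are at most $2^{0.021m}\le n$ kernels for large $n$.

For nonempty $I$ and $x$ near zero,

$$\|x-\mathbf 1_I\|_\infty=1-\min_{i\in I}x_i.\tag{10}$$

Its derivative at zero in a Boolean direction $v$ is $-\prod_{i\in I}v_i$. Apply Theorem 1, and add one vector for the empty monomial. A network of size $S$ then gives an $(S+m+1,\ S/n+m+1)$-dictionary for the vectors $\mu_\rho(v)$.

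We have $2^{m/20}\ge n^2$ and $2^{\rho^2m/2000}\ge n^{8\cdot10^{-8}}$. So $S<n^{1+10^{-8}}$ contradicts Proposition 2 for large $n$. ∎

### A.8 Proof of Theorem 5

Choose $v_1,\dots,v_M$ so that the vectors $f'(0;v_j)$ form a basis. The map sending $U$ to the matrix $Q$ with columns $Uf'(0;v_j)$ is a linear bijection of $\mathbb R^{N\times M}$.

For integers $s,t\ge0$, the matrices whose columns have an $(s,t)$-dictionary lie in a finite union of polynomial images of $\mathbb R^{sN+tM}$, one for each choice of supports. This union has measure zero when $sN+tM<MN$. So for almost every $U$, every dictionary for the columns of $Q$ satisfies $s/M+t/N\ge1$. Theorem 1, applied to $Uf$, now gives Eq. 4.

For the example, Eq. 10 shows that $-f'(0;\mathbf 1_J)$ has entries $[I\subseteq J]$. Ordered by cardinality over the nonempty sets, these entries form a triangular matrix with unit diagonal. The spanning condition therefore holds. Substituting $M\ge n^2$, $N=n$ and $b=O(\log n)$ in Eq. 4 gives $2S/n^2\ge1-o(1)$. ∎
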